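# Homogenisation of the sketched Galerkin method at any constant oversampling

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the randomised solver of Lung, Wu, Kamilis and Polydorides, which projects an elliptic equation onto the first $\rho$ Laplace eigenfunctions and assembles the projected matrix from $c$ rows drawn by leverage scores. Its existing guarantees require $c\gtrsim\rho\log\rho$, while the matrix is singular for $c<\rho$. We determine its fine-mesh behaviour for $c=\lceil\alpha\rho\rceil$, for every $\alpha>1$ and every smooth domain of dimension $d\ge2$. The solver converges to the solution of a different equation, whose coefficient is multiplied by a number $\gamma\in(0,1)$ depending only on $\alpha$ and $d$. After the output is multiplied by $\gamma$, the $L^2$ error is $c^{-1/d+o(1)}$, and this exponent is sharp. One sample serves all loads and all coefficients in a Lipschitz class simultaneously. The factor can be calibrated offline, and in general it differs from the Wishart correction $1-\rho/c$. The proof treats the sample as a random medium.

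## 1. Introduction

Real-time and many-query simulation require an elliptic model to be solved repeatedly as its coefficient changes. Projection onto a small subspace makes each solve cheap, but assembling the projected matrix still involves the whole mesh. Building on Drineas and Mahoney [7], Lung, Wu, Kamilis and Polydorides [13] proposed to assemble it from a random sample. They project onto the first $\rho$ eigenfunctions of the Laplacian and draw $c$ rows from a leverage score distribution that does not depend on the coefficient.

Their analysis requires the sketched matrix to be spectrally close to the exact one. This takes at least order $\rho\log\rho$ samples, and the same requirement appears in the recent variance-reduced method [16] and in weighted least squares [5, 18]. The logarithm cannot be removed from that argument, because independent points leave holes [1]. Specially selected rows avoid it [2], but define a different algorithm. The experiments in [13] show small solution errors even when the spectral error bound is far above one. It is therefore natural to ask what the method computes when spectral approximation fails.

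Inverting an unbiased sketch introduces a bias. For Gaussian sketches it is removed by the factor $1-\rho/c$. Dereziński, Liao, Dobriban and Mahoney [6] extended this correction to certain sparse sketches and showed that it can fail for row sampling. Niu, Liao, Ling and Mahoney [15] gave a correction for row sampling, again with logarithmic oversampling.

We treat the whole range $c=\lceil\alpha\rho\rceil$, $\alpha>1$. Let $u$ be the exact solution with load $f$ and $\hat u$ the sketched one. Our main result, Theorem 5.2, is that
$$\|\gamma\hat u-u\|_{L^2}\le c^{-1/d+o(1)}\|f\|_{L^2}$$
with high probability, for a constant $\gamma=\gamma_d(\alpha)<1$ that is independent of the domain, coefficient and load. Thus the uncorrected method is inconsistent in this range, and one number repairs it. The estimate concerns a single sketch, with no averaging.

The proof follows the strategy of quantitative stochastic homogenisation. The use of concentration inequalities together with Meyers-type estimates comes from Naddaf and Spencer [14] and Gloria and Otto [8]; see also [10]. Our rate is the counterpart of the operator estimates of periodic homogenisation [19]. Those results do not apply directly here. The medium is a discrete measure with no pointwise ellipticity, each sample sees only one partial derivative, and the spectral cutoff makes the problem nonlocal.

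Section 2 describes the method, and Section 3 proves a weak form of stability. Section 4 analyses the cell problem that defines $\gamma$. Section 5 proves the error bound and its sharpness.

### 1.1. Notation

A vector field $G$ is also viewed as a function of $z=(x,j)$, $j\in[d]=\{1,\dots,d\}$, through $G(z)=G_j(x)$. Distances between such pairs refer to $x$. We write $\|\cdot\|$ for $L^2$ and operator norms, and $\langle G,G'\rangle_\mu=\int GG'\,d\mu$ for a measure $\mu$ on pairs. The letter $Q$ ranges over unit lattice cubes, and
$$|G|_Q=\sup_Q|G|,\qquad \|G\|_*^2=\sum_Q|G|_Q^2 .$$
The *spectrum* of a function is the support of its Fourier transform. If it lies in $\{|\xi|\le4\}$, convolution with a fixed Schwartz function reproduces $G$, and hence
$$\|G\|_*+\|\nabla G\|_*\le C\|G\|,\qquad \|G\|_\infty\le C\|G\|_{L^n}\quad(n\ge1).\tag{1.1}$$

The large parameter is $\lambda\asymp\rho^{1/d}$. Constants may depend on fixed parameters, but not on $\lambda$ or on the individual coefficient and load. An event holds *with overwhelming probability* (w.o.p.) if it fails with probability $O(\lambda^{-N})$ for every $N$. We write $X\prec Y$ if, for every $\epsilon>0$, $|X|\le\lambda^\epsilon Y$ w.o.p.

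We use two concentration inequalities. For independent centred self-adjoint $n\times n$ matrices with $\|X_i\|\le B$ and $\|\sum\mathbb EX_i^2\|\le V$, the matrix Bernstein inequality [20] gives
$$\mathbb P\Big(\Big\|\sum X_i\Big\|\ge t\Big)\le2n\exp\Big(-\frac{t^2}{2V+2Bt/3}\Big).\tag{1.2}$$
If $X$ is a function of independent variables and $X^{(i)}$ is obtained by resampling the $i$th, then [4] gives
$$\mathbb E|X-\mathbb EX|^n\le C_n\,\mathbb E\Big(\sum_i(X-X^{(i)})^2\Big)^{n/2},\qquad n\ge2.\tag{1.3}$$

## 2. Sketched Galerkin preliminaries

Let $\Omega\subset\mathbb R^d$, $d\ge2$, be a bounded $C^\infty$ domain. Let $\mathcal A_\kappa$ consist of the $\kappa$-Lipschitz functions $p$ with $1\le p\le\kappa$. For $f\in L^2(\Omega)$, let $u=\mathcal U_pf\in H^1_0(\Omega)$ solve
$$-\nabla\cdot p\nabla u=f.$$
Let $\psi_i$ be the orthonormal Dirichlet eigenfunctions of $-\Delta$, with eigenvalues $\lambda_1^2\le\lambda_2^2\le\cdots$, and put $\mathcal S_\rho=\operatorname{span}\{\psi_1,\dots,\psi_\rho\}$. The leverage score density on $\Omega\times[d]$ is
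$$q(x,j)=\frac1\rho\sum_{i\le\rho}\frac{|\partial_j\psi_i(x)|^2}{\lambda_i^2}.$$
Draw $z_i=(x_i,j_i)$, $i\in[c]$, independently from $q$, and set
$$\hat a_p(v,v')=\frac1c\sum_{i=1}^c\frac{p(x_i)\,\partial_{j_i}v(x_i)\,\partial_{j_i}v'(x_i)}{q(z_i)}.$$
The sketched solution $\hat u=\hat{\mathcal U}_pf\in\mathcal S_\rho$ satisfies $\hat a_p(\hat u,v)=\langle f,v\rangle$ for all $v\in\mathcal S_\rho$.

In [13] a row corresponds to an element and a coordinate direction. The above is the limit of that method under mesh refinement at fixed $\rho$ and $c$, with the discrete eigenproblem normalised by the mass matrix. We work with this limit throughout. The form has rank at most $c$, so it is singular for $c<\rho$. We fix $\alpha>1$ and take $c=\lceil\alpha\rho\rceil$.

### 2.1. The wavelength scale

Put $\lambda=\lambda_\rho$, so that $\lambda\asymp\rho^{1/d}$ by Weyl's law. Dilate the domain to $O=\lambda\Omega$, and let $\mathsf d(x)$ be the distance to $\partial O$. Let $E$ be the dilated space $\mathcal S_\rho$, let $P_E$ be the $L^2$ projection onto it, and put $\mathcal F=\nabla E$. Then $-\Delta\le1$ on $E$ and $-\Delta\ge1$ on $E^\perp$.

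The sampling density becomes $\ell/\rho$, and $\hat a_p(v,v')=\langle p\nabla v,\nabla v'\rangle_\mu$, where
$$\ell(z)=\sup_{F\in\mathcal F}\frac{F(z)^2}{\|F\|^2},\qquad \mu=\sum_{i=1}^c\frac{\rho}{c\,\ell(z_i)}\,\delta_{z_i}.$$
Write $\nu=(2\pi)^{-d}|\{|\xi|\le1\}|$ for the Nyquist density and $\ell_0=\nu/d$.

**Lemma 2.1.** *For $F\in\mathcal F$ we have $\|F\|_*+\|\nabla F\|_*\le C\|F\|$. Moreover,*
$$|\ell(z)-\ell_0|\le C/(1+\mathsf d(x)).$$

*Proof.* Elliptic regularity gives $\|v\|_{H^{n+1}(\Omega)}\le C_n\lambda^n\|\nabla v\|$ on $\mathcal S_\rho$. Dilation and the local Sobolev inequality give the first claim.

The second is a standard Tauberian argument (cf. [17]). Let $F_i$ be the normalised gradient of the $i$th dilated eigenfunction, and put $\mathsf m=\sum_iF_i(z)^2\delta_{\lambda_i/\lambda}$. The first claim, with cutoff $s\lambda$, gives $\mathsf m((0,s])\le Cs^d$. In particular $\ell\le C$, so we may assume $b=\mathsf d(x)/2\ge1$.

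Let $h$ be even and $O(|s|^{-d-1})$, with spectrum in $[-b,b]$. If $h(0)=0$, finite propagation speed applied to $h(s)/s^2$ shows that $\int h\,d\mathsf m$ equals its Euclidean value $\ell_0\int_0^\infty h\,d(s^d)$. In general, subtract $h(0)h_0(bs)$, where $h_0$ is a fixed even Schwartz function with spectrum in $[-1,1]$ and $h_0(0)=1$. The same identity follows with error $O(|h(0)|b^{-d})$.

Apply this to a minorant of $1_{(-1,1)}$ and a majorant of $1_{[-1,1]}$, each with error at most $C(1+b\,||s|-1|)^{-d-1}$. These are obtained by band-limited mollification at scale $1/b$, followed by subtracting or adding positive band-limited bumps at $\pm1$. Both integrals are $\ell_0+O(1/b)$. ∎

**Lemma 2.2.** *Fix $\epsilon>0$. Let $b\ge\lambda^{2\epsilon}$ and $\beta_b=\lambda^\epsilon/b$. Let $y\in C_c^\infty(O)$ satisfy $\|\nabla^ny\|_\infty\le C_n\lambda b^{-n}$ for all $n\ge0$. Then, for every $N$,*
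$$\|(I-P_E)(ye^{i\xi\cdot x})\|_{C^1}\le C_N\lambda^{-N}\quad\text{if }|\xi|\le1-\beta_b,$$
$$\|P_E(ye^{i\xi\cdot x})\|\le C_N(\lambda|\xi|)^{-N}\quad\text{if }|\xi|\ge1+\beta_b.$$

*Proof.* The function $(-\Delta-|\xi|^2)^n(ye^{i\xi\cdot x})$ lies in $C_c^\infty(O)$ and has norm at most $C_n\lambda^C((1+|\xi|)/b)^n$, with the exponent $C$ independent of $n$. For $|\xi|\le1$ its derivatives of any fixed order obey the same bound. On $E^\perp$ in the first case, and on $E$ in the second, $-\Delta-|\xi|^2$ has an inverse of norm at most $|1-|\xi|^2|^{-1}$. Each power therefore gains a factor $C\lambda^{-\epsilon}(1+|\xi|)^{-1}$. Take $n$ large, and use elliptic regularity for the $C^1$ norm. ∎

### 2.2. A stationary comparison sample

Place $O$ in the torus $\mathbb T=(\mathbb R/L\mathbb Z)^d$, where $L$ is any integer between $2\lambda\operatorname{diam}\Omega$ and $8\lambda\operatorname{diam}\Omega$. Take a unit-intensity Poisson process on $\mathbb T\times[d]\times(0,\infty)$, and call its last coordinate the *height*.

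Order its points over $O$ by height divided by $\ell(z)$. The first $c$ are independent with density $\ell/\rho$, and we use them as the sample. They are the points over $O$ of height at most $\alpha'\ell(z)$ for a random $\alpha'$. By Poisson concentration and $d\ge2$,
$$|\alpha'-\alpha|\le\lambda^{-1}\log\lambda\quad\text{w.o.p.}\tag{2.1}$$
Let $\Lambda_0$ consist of all points of height at most $\alpha\ell_0$, and put
$$\mu_0=w\sum_{z\in\Lambda_0}\delta_z,\qquad w=\frac1{\alpha\ell_0}.$$
This measure is stationary, and its mean is Lebesgue measure. W.o.p. every cube contains at most $\log^2L$ of its points.

## 3. Stability of the sketch

For $0<\delta\le1$, let $\mathcal P_\delta^*$ consist of the polynomially bounded vector fields on $\mathbb R^d$ with spectrum in $\{|\xi|\le1+\delta\}$ whose curl has spectrum in $\{|\xi|\le\delta\}$. Put $\mathcal P_\delta=\mathcal P^*_\delta\cap L^2$. Its reproducing kernels satisfy
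$$\sum_j\|k_{(x,j)}\|^2=\nu_\delta:=\nu\big((1+\delta)^d+(d-1)\delta^d\big).$$
A Poisson process of *density* $a$ means one of intensity $a/d$ on $\mathbb R^d\times[d]$.

**Lemma 3.1.** *Almost surely, no nonzero field in $\mathcal P_\delta$ vanishes on a Poisson process of density $\nu_\delta$.*

*Proof.* Let $P_a$ project onto the fields vanishing on a process of density $a$, and set $\mathsf n(a)=\sum_j\mathbb E\|P_ak_{(0,j)}\|^2$. This function is non-increasing, and $\mathsf n(0)=\nu_\delta$. We show that its upper right derivative is at most $-1$ wherever $\mathsf n(a)>0$. This forces $\mathsf n(\nu_\delta)=0$, and then $P_{\nu_\delta}=0$ by stationarity.

Suppose $\mathsf n(a)>0$. By ergodicity and coordinate symmetry, for each $j$ there is almost surely a field in the range of $P_a$ with nonzero $j$th component. Analyticity and stationarity give $P_ak_{(0,j)}\ne0$ almost surely. Put
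$$g_z=P_ak_z/\|P_ak_z\|,\qquad Z_\theta=\{z:\|P_ak_z\|^2\ge\theta\}.$$
Then $\int_{Z_\theta}g_z\otimes g_z\,dz\preceq\theta^{-1}I$.

Add an independent process of density $h$. The operator $P_a-P_{a+h}$ projects onto the closed span of the $g_z$ at the new points. For $k=k_{(0,j)}$, let $y$ be the sum of $\langle k,g_z\rangle g_z$ over the new points in a bounded part of $Z_\theta$. Then
$$\|(P_a-P_{a+h})k\|^2\ge2\langle k,y\rangle-\|y\|^2.$$
Take expectations, sum over $j$ and exhaust $Z_\theta$ to obtain
$$\mathsf n(a)-\mathsf n(a+h)\ge\frac hd\sum_j\mathbb E\int_{Z_\theta}g_z(0,j)^2\,dz-\frac{Ch^2}{\theta^2}.$$
By stationarity and $\|g_z\|=1$, the sum equals $\sum_j\mathbb P((0,j)\in Z_\theta)$. This tends to $d$ as $\theta\to0$, which proves the derivative bound. ∎

Fix $a=(1+\alpha)\nu/2$ and $\delta\le1/3$ with $\nu_{3\delta}<a$. Write a process $\Lambda$ of density $a$ as the union of independent processes $\Lambda_1$ and $\Lambda_2$, where $\Lambda_1$ has density $\nu_{3\delta}$. Say that $G\neq0$ *peaks at* $x$ if $|G(y)|\le|G(x)|(1+|y-x|)^{2d}$ for all $y$.

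**Lemma 3.2.** *There is a constant $A$ with the following property. For every cube $Q$, unit vector $\mathbf n$ and integer $R\ge1$, there is an event of probability at least $1-Ce^{-R^d/C}$, determined by $\Lambda_1,\Lambda_2$ within distance $AR$ of $Q$, on which every $G\in\mathcal P_\delta^*$ peaking at some $x\in Q$ has a point $z\in\Lambda$ with*
$$|z-x|\le AR,\qquad (z-x)\cdot\mathbf n\ge R,\qquad |G(z)|\ge e^{-AR}|G(x)|.$$

*Proof.* For bounded $R$ we may take the empty event. Fix a small $\eta>0$. Let $D$ be a lattice cube of large integer side $t$, and let $D^+$ be the concentric cube of side $(1+\eta)t$.

*Step 1: few fields are nearly invisible to $\Lambda_1$.* Call a unit cube $Q'$ good if
$$|G|_{Q'}^2\le K_0\sum_{z\in\Lambda_1,\ \operatorname{dist}(z,Q')\le K_0}G(z)^2+\eta\|G\|^2\qquad\text{for all }G\in\mathcal P_{3\delta}.$$
Almost surely this holds for large $K_0$. Otherwise, unit-norm counterexamples would have a weak limit vanishing on $\Lambda_1$. That limit is zero by Lemma 3.1, which contradicts $|G|^2_{Q'}>\eta$, because weak convergence in $\mathcal P_{3\delta}$ is locally uniform.

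Fix $K_0$ so that a cube is good with probability at least $1-\eta$. Goodness has finite range of dependence. Hence, except with probability $Ce^{-t^d/C}$, the cube $D$ contains at most $2\eta t^d$ bad cubes and at most $2at^d$ points of $\Lambda_1$.

Let $W$ be the spectral subspace, for the interval $[0,\eta]$, of the form
$$\mathcal Q(G)=K_0\sum_{z\in\Lambda_1\cap D}G(z)^2+\int_{\mathbb R^d\setminus D^+}|G|^2$$
on $\mathcal P_{3\delta}$. The diagonal of the reproducing kernel of $W$ is at most $2\eta$ on good cubes of $D$ farther than $K_0$ from $\partial D$, and at most $C$ elsewhere. Each unit vector of $W$ has at least half its mass in $D^+$. Integrating the diagonal, as in Landau's dimension count [12], gives $\dim W\le C_d\eta t^d$.

*Step 2: $\Lambda_2$ detects $W$.* The sets $\{z\in D\times[d]:G(z)>\theta\}$, with $G\in W$ and $\theta\in\mathbb R$, have VC dimension at most $v=\dim W+1$. By the $\varepsilon$-net theorem [3], $n\ge\max(v,32d)$ uniform points miss one of these sets of relative measure at least $1/(4d)$ with probability at most $2(2en/v)^v2^{-n/(8d)}$.

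Choose $\eta$ small in terms of $d$ and the density of $\Lambda_2$, which is independent of $W$. Except with probability $Ce^{-t^d/C}$, the following then holds. If $G\in W$ and $|G|\le\theta$ on $\Lambda_2\cap D$, each component satisfies $|G_j|\le\theta$ on at least half of $D$.

*Step 3: localisation.* Let $G\in\mathcal P^*_\delta$ peak at $x$, with $|G(x)|=1$, and let $D$ lie within distance $C_dt$ of $x$. A smooth frequency cutoff gives $G=\nabla v+G^0$, where $G^0$ has spectrum in $\{|\xi|\le2\delta\}$. Both $v$ and $G^0$ are convolutions of $G$ with fixed Schwartz kernels, so both are $O((1+|y-x|)^{2d})$.

Let $\chi$ be the indicator of the concentric cube of side $(1+\eta/2)t$, convolved with the probability density proportional to
$$\prod_i\operatorname{sinc}^n\big(\delta y_i/(dn)\big),$$
where $n$ is the largest even integer below $\eta\delta t/(16d)$. Its spectrum lies in $\{|\xi|\le\delta\}$, and the $i$th factor is at most $(\eta t/(16|y_i|))^n$. Consequently $\tilde G=\nabla(\chi v)+\chi G^0$ lies in $\mathcal P_{3\delta}$, and for a constant $\sigma>0$ and large $t$,
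$$\sup_D|\tilde G-G|+\|\tilde G\|_{L^2(\mathbb R^d\setminus D^+)}\le e^{-\sigma t}.$$

Suppose $|G|\le e^{-\sigma t}$ on $\Lambda\cap D$. Then $\mathcal Q(\tilde G)\le Ct^de^{-2\sigma t}$. Thus $\tilde G$ is within $Ct^{d/2}e^{-\sigma t}$ of an element of $W$, in $L^2$ and hence uniformly. By Step 2, each component of $G$ has modulus at most $e^{-\sigma t/2}$ on half of $D$.

*Step 4: this cannot happen at many scales.* Choose $j$ with $|G_j(x)|\ge d^{-1/2}$. The restriction $g$ of $G_j$ to a line through $x$ is entire of type at most $2$. By Phragmén–Lindelöf, $g(\zeta)e^{\pm2i\zeta}(\zeta\pm i)^{-2d}$ is bounded by $C$ in the upper and lower half-plane respectively. Cauchy's estimate then gives $|g(is_0)|\ge1/C$ for a fixed small $s_0>0$.

The Poisson inequality for the logarithm [11] yields $\int\log^-|g(s)|(1+s^2)^{-1}ds\le C$. Integrating over directions gives
$$\int_{|y|\ge1}\frac{\log^-|G_j(x+y)|}{|y|^{d+1}}\,dy\le C.$$
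For $1\le i\le I$, choose a cube $D_i$ of side $t_i=2^iR$ on which $(y-x)\cdot\mathbf n\ge t_i$ and $|y-x|\le C_dt_i$ for all $x\in Q$. These cubes have bounded overlap. Take as our event the conclusions of Steps 1 and 2 for all of them.

Every $D_i$ that satisfies the supposition in Step 3 contributes at least $\sigma/C$ to the integral. For a large constant $I$, some $D_i$ therefore contains a point of $\Lambda$ with $|G(z)|>e^{-\sigma t_i}$. ∎

Call $Q$ *$R$-regular* when this event occurs. For a bounded nonzero $G\in\mathcal P_\delta^*$ and a point $x_0$, let $x$ maximise $|G(y)|(1+|y-x_0|)^{-2d}$. Then $G$ peaks at $x$. If the cube containing $x$ is $R$-regular, the resulting point $z$ satisfies $1+|z-x_0|\le e^{AR}(1+|x-x_0|)$. Hence, with $A'=(2d+2)A$,
$$|G(x_0)|^2\le\frac{e^{A'R}}{(1+|x-x_0|)^{2d}}\cdot\frac{G(z)^2}{(1+|z-x_0|)^{2d}}.\tag{3.1}$$

Put $R_*=\lceil(\log\lambda)^{3/4}\rceil$, and let $\Theta$ denote a quantity $e^{CR_*}=\lambda^{o(1)}$. Since $d\ge2$, polynomially many prescribed cubes are all $R_*$-regular w.o.p.

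**Proposition 3.3.** *W.o.p., $\|F\|^2\le\Theta\|F\|_\mu^2$ for every $F\in\mathcal F$.*

*Proof.* Put $r=\lambda^{1/2}$ and choose a maximal $r$-separated set of points $x_i\in\partial O$, $i\ge1$. Let $H_i$ be the tangent half-space at $x_i$, with inner normal $\mathbf n_i$. Within distance $6r$ of $x_i$, a volume-preserving map
$$\Xi_i(x)=x+\vartheta_i(x')\mathbf n_i$$
takes $H_i$ to $O$. Here $x'$ is the tangential coordinate and $|\nabla^n\vartheta_i|\le Cr^{-n}$ for $n\le2$. Let $\chi_i$ be a smooth radial cutoff, equal to one on $B(x_i,4r)$ and supported in $B(x_i,5r)$.

For $F=\nabla v\in\mathcal F$, let $\tilde v_i$ be the odd extension of $v\circ\Xi_i$. The field $\mathcal R_iF=\chi_i\nabla\tilde v_i$ is Lipschitz. For the interior, put $H_0=\mathbb R^d$, $\Xi_0=\mathrm{id}$ and $\mathcal R_0F=\chi_0F$, where $\chi_0$ rises smoothly from $0$ to $1$ on $r\le\mathsf d\le2r$. The patches cover $O$ with bounded overlap.

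Regard $\mathcal R=(\mathcal R_i)$ as one operator into a direct sum. Since $v$ vanishes on the boundary, $\Delta\tilde v_i$ has no singular part. It differs from the odd extension of $(\Delta v)\circ\Xi_i$ by $O(r^{-1}(|F|+|\nabla F|))$. Lemma 2.1 therefore gives
$$\|\Delta\mathcal RF-\mathcal R\Delta F\|_{H^{-1}}+\|\operatorname{curl}\mathcal RF\|\le Cr^{-1}\|F\|.$$
Let $X$ be $\mathcal R$ followed by restriction to frequencies $|\xi|>1+\delta$. As $\|\Delta F\|\le\|F\|$, we obtain $\|X\|\le(1+\delta)^{-2}\|X\|+C/r$, and so $\|X\|\le C/r$.

Let $G_i$ be the projection of $\mathcal R_iF$ onto $\mathcal P_\delta$, and put $\mathsf e_i=\mathcal R_iF-G_i$. We have
$$\sum_i\|\mathsf e_i\|^2\le Cr^{-2}\|F\|^2,\qquad\sum_i\|\nabla \mathsf e_i\|_*^2\le C\|F\|^2.$$
Using $|\mathsf e|_Q\le C(t^{-d/2}\|\mathsf e\|_{L^2(Q)}+t|\nabla \mathsf e|_Q)$ with $t=r^{-1/d}$ gives $\sum_i\|\mathsf e_i\|_*^2\le C\lambda^{-1/d}\|F\|^2$.

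By Lemma 2.1 and (2.1), the sample contains w.o.p. all points of height at most $a/d$ in $\{\mathsf d\ge R_*/2\}$. Pull these back to the part of $H_i\cap\operatorname{supp}\chi_i$ at depth at least $R_*$. Complete them independently to a Poisson process of density $a$. W.o.p. all cubes meeting $\operatorname{supp}\chi_i$ are $R_*$-regular in direction $\mathbf n_i$ (any direction for $i=0$).

Let $x_0\in H_i$. For $i\ge1$ the function $|G_i|$ is even under reflection, so the maximiser $x$ in (3.1) may be chosen in $\overline{H_i}$. If $x\in\operatorname{supp}\chi_i$, Lemma 3.2 supplies $z$. Otherwise take $z=(x,j)$ with $j$ the largest component. In each case $z$ is the preimage of a true sample, or $\mathcal R_iF$ vanishes there. At a true sample,
$$|\mathcal R_iF(z)|\le|F(\Xi_iz)|+Cr^{-1}|F|_Q,$$
where $Q$ contains $\Xi_iz$. Integrating (3.1) over $x_0$ and summing over $i$ gives
$$\|F\|^2\le\Theta\Big(\sum_{i=1}^cF(z_i)^2+\lambda^{-1/d}\|F\|^2\Big).$$
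Absorb the last term. The weights of $\mu$ are bounded below because $\ell\le C$. ∎

## 4. The cell problem

We now work on $\mathbb T$. Let $\Pi$ be the projection with symbol $1_{0<|\xi|\le1}\,\xi\xi^T/|\xi|^2$. Let $\mathcal F_0$ be its range, and put $T=\Pi\mu_0\Pi$ on $\mathcal F_0$.

The periodic extension of $\Lambda_0$ locally contains a process of density $a$. Let $R_Q$ be the least $R\le R_*$ for which $Q$ is $R$-regular in a fixed direction, or $R_*$ if there is none. Define
$$Y=\sum_Qe^{A'R_Q}1_Q,\qquad K=\sum_{n\in\mathbb Z^d}(1+|n|)^{-2d}\,Y(\cdot+n).$$
Then $K\le\Theta$, and $\mathbb EY\le C$ by Lemma 3.2. By (3.1), w.o.p. every periodic $G\in\mathcal P^*_\delta$ satisfies
$$|G(x)|^2\le CK(x)\sum_z\frac{G(z)^2}{(1+|z-x|)^{2d}},\tag{4.1}$$
where $z$ runs over the periodic extension of $\Lambda_0$. In particular $\|G\|^2\le\Theta\|G\|_{\mu_0}^2$.

### 4.1. Decay of the Green function

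The loss $\Theta$ is too large for a direct Meyers argument. However, the symbol of $\Pi$ is singular only on the unit sphere and at the origin. Near these frequencies we can recover uniform constants. Put
$$\Sigma_\beta=\{\xi:\min(|\xi|,\,||\xi|-1|)\le\beta\}.$$
Let $m_\beta$ be a multiplier with a smooth even symbol between $0$ and $1$, equal to one on $\Sigma_\beta$, supported in $\Sigma_{2\beta}$, and with $n$th derivatives $O(\beta^{-n})$.

Split $\Sigma_{2\beta}$ into $d$ parts according to the coordinate of largest modulus. For $\beta\ge1/(CL)$, each lattice line in the corresponding direction meets its part in at most $C\beta L$ frequencies. Thus there are at most $C\beta L^d$ frequencies in total. Cauchy–Schwarz along these lines also gives, for any ball $B_r$,
$$\|1_{B_r}m_\beta\|^2\le Cr\beta.\tag{4.2}$$

**Lemma 4.1.** *Let $\beta=L^{-\epsilon}$, $0<\epsilon<1$, and $m=m_\beta$. W.o.p., $\|m\mu_0m\|+\|mKm\|\le C$, with $C$ independent of $\epsilon$.*

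*Proof.* Since $m$ commutes with translations, it suffices to treat $Y$ in place of $K$. Both operators are sums of positive contributions from the cubes. Discard from $\mu_0$ any cube with more than $\log^2L$ points, which w.o.p. changes nothing. Each contribution then has trace at most $\Theta\beta$, and the expectations sum to at most $CI$.

Partition the cubes into $O(R_*^d)$ classes, within each of which the contributions are independent. By (1.2), w.o.p. each class sum is within $L^{-\epsilon/4}$ of its mean. ∎

The next lemma is a periodic version of Hirschman's weighted inequality [9].

**Lemma 4.2.** *Let $\omega=R+\operatorname{dist}(\cdot,x_0)$ with $1\le R\le L$, and put $\Pi_s=\omega^s\Pi\omega^{-s}$. Then $\|\Pi_s-\Pi\|\le C_d|s|$ for $|s|\le1/8$.*

*Proof.* The symbol of $\Pi(1-m_\beta)$ is $C/\beta$-Lipschitz. Take $x_0=0$. Multiplication by $L(e^{2\pi ix_k/L}-1)$ is a difference quotient in frequency, and this function is comparable in modulus to $|x_k|$. Together with (4.2), this gives, for $1\le r\le r'\le CL$,
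$$\|1_{\mathbb T\setminus B_{r'}}\Pi1_{B_r}\|\le C(r\beta)^{1/2}+C\,\frac{r+\beta^{-1}}{r'}.$$
With $\beta=(rr')^{-1/2}$ the right side is at most $C(r/r')^{1/4}$. Schur's test over the dyadic level sets of $\omega$ bounds $\Pi_s$ uniformly for complex $|s|\le1/8$. The Schwarz lemma finishes the proof. ∎

Define $\Gamma_z\in\mathcal F_0$ by $\langle\Gamma_z,F\rangle_{\mu_0}=F(z)$ for all $F\in\mathcal F_0$.

**Lemma 4.3.** *There is $s=s(d,\alpha)>0$ such that $\|(1+\operatorname{dist}(\cdot,z))^s\,\Gamma_z\|_*\prec1$.*

*Proof.* Fix a small $\epsilon>0$. Put $\beta=L^{-\epsilon}$, $m=m_\beta$ and $R=\beta^{-d-3}$, and centre $\omega$ at $z$. The kernels of $m$ and $\Pi(1-m^2)$ are bounded by $C\beta^{-d-2}(1+|x-y|)^{-d-2}$. Also
$$|(\omega(x)/\omega(y))^{\pm s}-1|\le|x-y|/R.$$
Conjugation by $\omega^{\pm s}$ therefore changes these two operators by $O(\beta)$, as maps from $\|\cdot\|$ to $\|\cdot\|_*$. Since $\Pi=m\Pi m+\Pi(1-m^2)$, the operators $\Pi_{\pm s}$ are bounded between these norms, and
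$$\Pi_s-\Pi_{-s}=m(\Pi_s-\Pi_{-s})m+O(\beta).$$

Set $G=\omega^s\Gamma_z$, so that $G=\Pi_sG$. Test the equation for $\Gamma_z$ with $\Pi\omega^sG$. This gives
$$\langle G,\Pi_{-s}G\rangle_{\mu_0}=R^s(\Pi_{-s}G)(z).$$
By Lemmas 4.1 and 4.2,
$$\|G\|_{\mu_0}^2\le\|G\|_{\mu_0}\big(Cs\|mG\|+C\beta\log L\,\|G\|\big)+CR^s\|G\|.\tag{4.3}$$
Multiplying (4.1) by $\omega^{2s}/K$ and integrating gives $\|K^{-1/2}G\|\le C\|G\|_{\mu_0}$. Hence $\|G\|\le\Theta\|G\|_{\mu_0}$, while Lemma 4.1 gives the uniform bound $\|mG\|\le C\|G\|_{\mu_0}$.

For a small $s$ independent of $\epsilon$, the first term on the right of (4.3) can be absorbed. Thus $\|G\|_*\le C\|G\|\le\Theta R^s$. Since $\epsilon$ is arbitrary, the claim follows. ∎

### 4.2. The corrector

Let $e_i$ be the constant coordinate fields. On the event $\{T\succeq L^{-1}I,\ |\Lambda_0|\le L^{d+1}\}$, which holds w.o.p., let
$$\Phi_i=e_i+\nabla\phi_i$$
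minimise $\|\cdot\|_{\mu_0}$ over $e_i+\mathcal F_0$, with $\phi_i$ of mean zero. Off this event put $\phi_i=0$. The flux is the vector measure $J_i=\Phi_i\mu_0$.

Invariance under translations and signed permutations of coordinates gives $\mathbb E\nabla\phi_i=0$ and $\mathbb EJ_i=\gamma_Le_i$, where
$$\gamma_L=L^{-d}\,\mathbb E\|\Phi_1\|_{\mu_0}^2.\tag{4.4}$$
This number depends only on $d$, $\alpha$ and $L$. Minimality and (4.1) give $\Theta^{-1}\le\gamma_L\le1$. Write $\tilde J_i=J_i-\gamma_Le_i$.

**Proposition 4.4.** *We have $\|\Phi_i\|_\infty\prec1$. For any deterministic matrix multiplier $M$ with symbol supported in $\{|\xi|\le4\}$,*
$$\|M\nabla\phi_i\|_\infty+\|M\tilde J_i\|_\infty\prec\Big(L^{-d}\sum_\xi|M(\xi)|^2\Big)^{1/2}.\tag{4.5}$$

*Proof.* Drop the index $i$. The corrector and flux have polynomially bounded moments, so exceptional events contribute negligibly to the moments below. If primes denote a configuration with some cubes resampled, the normal equations give, w.o.p.,
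$$\langle\Phi-\Phi',F\rangle_{\mu_0}=\langle\Phi',F\rangle_{\mu_0'-\mu_0},\qquad F\in\mathcal F_0.\tag{4.6}$$

Fix a small $\epsilon>0$, and put $n=d/\epsilon$ and $r=L^{4\epsilon/s}$. Let $\mathsf M$ be the $L^n(\mathbb P)$ norm of $\|\Phi\|_\infty$. Let $B$ be the union of the cubes within distance $r$ of $z$.

First resample one cube $Q$ outside $B$. By (4.6), the change in $\Phi(z)$ is $\prec|\Gamma_z|_Q\|\Phi'\|_\infty$. The maximum of the last factor over $Q$ has $L^n(\mathbb P)$ norm at most $L^\epsilon\mathsf M$. Applying (1.3) conditionally, with Lemma 4.3, gives
$$\big\|\Phi(z)-\mathbb E[\Phi(z)\mid\Lambda_0\cap B]\big\|_{L^n(\mathbb P)}\le CL^{2\epsilon}r^{-s}\mathsf M+1.$$

Next resample all of $B$. Then (4.6) gives $|\Phi(z)|\prec\sum_{Q\subset B}|\Phi'|_Q$, and $\Phi'$ is independent of $\Lambda_0\cap B$. Stationarity, (4.1) and minimality give $\mathbb E|\Phi'|_Q^2\le\Theta$. The conditional expectation therefore has $L^n(\mathbb P)$ norm at most $CL^{2\epsilon}r^d$.

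By (1.1), $\mathsf M\le CL^\epsilon\sup_z\|\Phi(z)\|_{L^n(\mathbb P)}$. Hence
$$\mathsf M\le CL^{-\epsilon}\mathsf M+CL^{(3+4d/s)\epsilon}.$$
Absorb the first term. Markov's inequality, with $\epsilon$ arbitrarily small, gives $\|\Phi\|_\infty\prec1$.

Now fix a test field $\zeta$ with spectrum in $\{|\xi|\le4\}$. Let $H\zeta$ be its $\mu_0$-orthogonal projection onto $\mathcal F_0$. By (4.6), resampling a cube changes $\langle\nabla\phi,\zeta\rangle$ and $\langle J,\zeta\rangle$ by
$$\langle\Phi',T^{-1}\Pi\zeta\rangle_{\mu_0'-\mu_0}\qquad\text{and}\qquad\langle\Phi',H\zeta-\zeta\rangle_{\mu_0'-\mu_0},$$
respectively. In both cases the sum of squares over the cubes is $\prec\|\zeta\|^2$. Thus (1.3) bounds every $L^n(\mathbb P)$ norm of the centred pairings by $L^{o(1)}\|\zeta\|$. Take for $\zeta$ the rows of the kernel of $M$, and use (1.1) to pass to the supremum. ∎

We record three consequences, valid for $1/L\le\beta\le1$.

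1. Truncations of $\nabla\phi_i$ and $\tilde J_i$ to a fixed set of frequencies in $\Sigma_\beta$ are uniformly $\prec\beta^{1/2}$. Truncations to $\{|\xi|\le\beta\}$ are $\prec\beta^{d/2}\le\beta$.
2. Every fixed frequency truncation of $\phi_i$ is $\prec1$ together with its gradient, because $L^{-d}\sum_{0<|\xi|\le1}|\xi|^{-2}\le C\log L$.
3. The part of $\tilde J_i$ with $0<|\xi|\le1$ is w.o.p. divergence free. It is therefore the divergence of a skew-symmetric matrix field $W_i$, and the same sum gives $\|W_i\|_\infty\prec1$.

For a Lipschitz function $t$ on $\mathbb T$, put
$$[t]=\sum_Q\big(|\nabla t|_Q+L^{-1}|t|_Q\big).$$
Taking differences of band-limited mollifications gives $t=t_*+\sum_bt_b$, over dyadic $8\le b\le L$. Here $t_b$ has spectrum in $\{|\xi|\le2/b\}$, and
$$\sum_Q|t_*|_Q+\sum_Q|\nabla t_b|_Q+b^{-1}\|t_b\|_{L^1}\le C[t].\tag{4.7}$$

**Lemma 4.5.** *Let $\psi$ be the truncation of $\phi_k$ to a fixed ball of frequencies centred at the origin. Simultaneously for all Lipschitz $t$,*
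$$\langle t\Phi_i,e_k+\nabla\psi\rangle_{\mu_0}-\gamma_L\delta_{ik}\int t\ \prec\ [t].$$

*Proof.* The contribution of $t_*$ is $\prec[t]$ by the uniform bounds. By consequence 1, $\langle\tilde J_i,t_be_k\rangle\prec b^{-1}\|t_b\|_{L^1}$.

Split $\psi=\psi'+\psi''$ at $|\xi|=1-2/b$, with $\psi'$ the lower frequencies. Since $\nabla(t_b\psi')\in\mathcal F_0$,
$$\langle J_i,t_b\nabla\psi'\rangle=-\langle J_i,\psi'\nabla t_b\rangle\prec[t].$$
The spectrum of $t_b\nabla\psi''$ lies within $4/b$ of the unit sphere. Applying consequence 1 to both factors gives
$$\langle J_i,t_b\nabla\psi''\rangle\prec b^{-1/2}b^{-1/2}\|t_b\|_{L^1}.$$
Sum over the $O(\log L)$ scales, using (4.7). ∎

## 5. Error analysis

We first compare the actual sample with the stationary one. Put $O'=\{x\in O:\mathsf d(x)\ge\log^2\lambda\}$. There the weights of $\mu$ are bounded, so $\mu(Q\cap O')\prec1$.

**Lemma 5.1.** *Simultaneously for all Lipschitz $t\ge0$ supported in $O'$, we have $\int t\,d|\mu-\mu_0|\prec[t]$.*

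*Proof.* Put $\theta=C\log\lambda/\mathsf d$. Let $\mu_1$ count the Poisson points over $O'$ whose heights lie within $\theta$ of $\alpha\ell_0$. By Lemma 2.1 and (2.1), w.o.p.
$$|\mu-\mu_0|\le C(\theta\mu_0+\mu_1)\quad\text{on }O'.$$
Since $t$ vanishes on the boundary, $\int_{\mathsf d\le b}t\le Cb[t]$. Summing over dyadic layers gives $\int t\theta\,dx\prec[t]$. This controls both $\int t\theta\,d\mu_0$ and $\int t\,d\mathbb E\mu_1$.

By the scalar Bernstein inequality, mollifications of $\mu_1-\mathbb E\mu_1$ at scale $b$ are uniformly $\prec b^{-d/2}\le b^{-1}$. Decomposition (4.7) then bounds the remaining term. ∎

**Theorem 5.2.** *Let $d\ge2$ and $\alpha>1$. The limit $\gamma=\gamma_d(\alpha)=\lim_{L\to\infty}\gamma_L$ exists and is positive. Let $\Omega$ be a bounded smooth domain, and let $\kappa\ge1$ and $\varepsilon,N>0$. For all sufficiently large $\rho$ and $c=\lceil\alpha\rho\rceil$, with probability at least $1-\rho^{-N}$ the sketched problems are uniquely solvable and*
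$$\|\gamma\,\hat{\mathcal U}_pf-\mathcal U_pf\|_{L^2(\Omega)}\le c^{-1/d+\varepsilon}\,\|f\|_{L^2(\Omega)}$$
*simultaneously for all $p\in\mathcal A_\kappa$ and $f\in L^2(\Omega)$.*

*Proof.* Solvability follows from Proposition 3.3. Work on $O$, where $|\nabla p|\le\kappa/\lambda$, and normalise $\|f\|=1/\lambda$. The solution operators are self-adjoint and scale by $\lambda^2$ under the dilation. We shall therefore obtain the operator bound, with $\gamma_L$ in place of $\gamma$, by proving
$$\gamma_L\langle f,\hat u\rangle-\langle f,u\rangle\prec\lambda^{-1}.\tag{5.1}$$
None of the events used below depends on $p$ or $f$. Fix a small $\epsilon>0$, and write $X\lesssim Y$ when $|X|\le\lambda^{C\epsilon}Y$ w.o.p., with $C$ independent of $\epsilon$.

*Step 1: decomposition of the solution.* By $H^2$ regularity and the trace and Poincaré inequalities,
$$\lambda^{-1}\|u\|+\|\nabla u\|+\lambda\|\nabla^2u\|\le C,\qquad\int_{\mathsf d\le b}\big(|\nabla u|^2+b^{-2}u^2\big)\le Cb/\lambda.\tag{5.2}$$
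Let $b$ range over the numbers $2^ib_0\le L$, $i\ge0$, where $b_0=\lambda^{2\epsilon}$. Let $\chi_b$ rise linearly from $0$ to $1$ on $2b\le\mathsf d\le3b$. For a function $h$, let $h^{(b)}$ be the mollification of $\chi_bh$ by a standard mollifier of radius $b$. With $y=p\nabla u$, define
$$g_b=\nabla(u^{(b)}-u^{(2b)}),\qquad y_b=y^{(b)}-y^{(2b)},\qquad g=\sum_bg_b=\nabla u^{(b_0)}.$$
Both $g_b$ and $y_b$ vanish where $\mathsf d\le b$.

Where $\mathsf d\ge9b$, they are differences of mollifications of $\nabla u$ and $y$. Poincaré's inequality bounds the contribution of these cubes to $b^n\|\nabla^ng_b\|_*$ and $b^n\|\nabla^ny_b\|_*$ by $C_nb/\lambda$. By (5.2), the remaining cubes contribute at most $C_n(b/\lambda)^{1/2}$. Thus
$$\|\nabla^ng_b\|_*+\|\nabla^ny_b\|_*\le C_nb^{-n}(b/\lambda)^{1/2}.\tag{5.3}$$
Since $g_{b'}$ vanishes on the boundary layer of $g_b$ unless $b'\le Cb$, the same bounds give
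$$\sum_Q|\nabla^ng_b|_Q\,|\nabla^{n'}g_{b'}|_Q\le C\,b^{-n}(b')^{-n'}\,\frac{\min(b,b')}\lambda.\tag{5.4}$$
In particular $[p\,g_{b,i}\,g_{b',k}]$ and $[\,|g_b|^2]$ are $O(1/\lambda)$. Splitting into interior and boundary layer once more gives
$$\|g-\nabla u\|^2+\|y^{(b_0)}-y\|^2+\|y^{(b_0)}-pg\|_*^2\le Cb_0/\lambda.\tag{5.5}$$

*Step 2: an approximate solution.* Let $\phi_i^b$ be the truncation of $\phi_i$ to $|\xi|\le1-\beta_b$, where $\beta_b=\lambda^\epsilon/b$, and put $\Phi_i^b=e_i+\nabla\phi_i^b$. Set
$$v=u^{(b_0)}+\sum_{b,i}g_{b,i}\,\phi_i^b.$$
Each scale of the solution thus receives a corrector truncated just enough to stay below the spectral cutoff. Lemma 2.2, applied to each Fourier mode, gives $\|v-P_Ev\|_{C^1}=O(\lambda^{-N'})$ for every $N'$. The expected total mass of $\mu$ is $O(\lambda^d)$. By Markov's inequality, replacing $v$ by $P_Ev$ therefore has a negligible effect on all estimates below.

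Write $\nabla v=G+G'$, where
$$G=\sum_{b,i}g_{b,i}\Phi_i^b,\qquad G'=\sum_{b,i}\phi_i^b\,\nabla g_{b,i}.$$
Proposition 4.4 gives $\|\Phi_i-\Phi_i^b\|_\infty\prec\beta_b^{1/2}$. With (5.3) and Lemma 5.1, it follows that
$$\|G'\|_*+\Big\|G-\sum_ig_i\Phi_i\Big\|_*\lesssim\lambda^{-1/2},\qquad\int|\nabla v|^2\,d|\mu-\mu_0|\lesssim\lambda^{-1}.\tag{5.6}$$

*Step 3: the residual.* We claim that for all $v'\in E$, with $F=\nabla v'$,
$$\hat a_p(v,v')-\gamma_L\langle f,v'\rangle\lesssim\lambda^{-1/2}\|F\|.\tag{5.7}$$
We have $\langle f,v'\rangle=\langle y,F\rangle$. By (5.5), (5.6), Lemma 2.1 and Cauchy–Schwarz, the left side of (5.7) equals
$$\sum_{b,i}\langle\tilde J_i,y_{b,i}F\rangle$$
up to an error of the required size. For each $b$, split $\tilde J_i$ into three parts.

- The frequencies $|\xi|>1+\beta_b$ contribute negligibly. Indeed, $\int y_{b,i}F_je^{i\xi\cdot x}=-\int v'\,\partial_j(y_{b,i}e^{i\xi\cdot x})$, Lemma 2.2 applies, and $\|v'\|\le C\lambda\|F\|$.
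- The frequencies $\xi=0$ and $1<|\xi|\le1+\beta_b$ contribute $\prec\beta_b^{1/2}\|y_b\|\|F\|$.
- The remaining part is $\operatorname{div}W_i$. Since $W_i$ is skew and $\nabla F$ is symmetric, integration by parts bounds its contribution by $\prec\|\nabla y_b\|\|F\|$.

Now (5.3) proves (5.7). With Proposition 3.3, we obtain
$$\hat a_p(\gamma_L\hat u-P_Ev,\ \gamma_L\hat u-P_Ev)\lesssim\lambda^{-1}.\tag{5.8}$$

*Step 4: the energy.* By (5.4) and (5.6), $\hat a_p(v,v)-\langle pG,G\rangle_{\mu_0}\lesssim\lambda^{-1}$. Expand $\langle pG,G\rangle_{\mu_0}$ using
$$\Phi_i^b\Phi_k^{b'}=\Phi_i\Phi_k^{b'}+\Phi_i^b\Phi_k-\Phi_i\Phi_k+(\Phi_i-\Phi_i^b)(\Phi_k-\Phi_k^{b'}).$$
Lemma 4.5, with $t=p\,g_{b,i}\,g_{b',k}$, evaluates each of the first three terms with error $\prec1/\lambda$. The last term contributes $\prec(\beta_b\beta_{b'})^{1/2}\min(b,b')/\lambda$. Hence
$$\hat a_p(v,v)-\gamma_L\int p|g|^2\lesssim\lambda^{-1}.$$
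Also $\langle f,v-u^{(b_0)}\rangle\lesssim\lambda^{-1}$, and by (5.5)
$$2\langle f,u^{(b_0)}\rangle-\int p|g|^2=\langle f,u\rangle-\int p|g-\nabla u|^2=\langle f,u\rangle+O(b_0/\lambda).$$
The left side of (5.8) equals
$$\gamma_L^2\langle f,\hat u\rangle-2\gamma_L\langle f,P_Ev\rangle+\hat a_p(P_Ev,P_Ev).$$
Therefore $\gamma_L^2\langle f,\hat u\rangle-\gamma_L\langle f,u\rangle\lesssim\lambda^{-1}$. Since $\gamma_L\ge\Theta^{-1}$ and $\epsilon$ is arbitrary, (5.1) follows.

*Step 5: convergence of the constants.* Estimate (5.1) concerns only the sample in $O$, and holds uniformly for the values of $L$ allowed in Section 2.2. Apply it to two such values, with $p=1$ and $f$ the first eigenfunction. Since $\lambda_{\rho+1}/\lambda_\rho\to1$, we find
$$\gamma_{L'}/\gamma_L=1+O(L^{-1+\epsilon})\qquad\text{for all large }L\le L'\le2L.$$
Taking the product over dyadic scales gives a positive limit $\gamma$, with $\gamma_L/\gamma=1+O(L^{-1+\epsilon})$. We may thus replace $\gamma_L$ by $\gamma$ in (5.1). Finally, $\lambda\asymp c^{1/d}$. ∎

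The constant need not be known in advance.

> **Algorithm 1.** *Offline:* draw the sample once and compute $\hat\gamma=(\lambda_1^2\langle\psi_1,\hat{\mathcal U}_1\psi_1\rangle)^{-1}$, using the coefficient $p=1$. *Online:* given $p$ and $f$, evaluate $p$ at the $c$ stored points, solve the sketched system, and return $\hat\gamma\hat u$.

**Corollary 5.3.** *The bound of Theorem 5.2 holds for Algorithm 1. It also holds, with the same $\gamma$, when $q$ is the uniform density. If $1\le p\le\kappa$ is only continuous almost everywhere, then $\|\gamma\hat{\mathcal U}_p-\mathcal U_p\|\to0$ in probability.*

*Proof.* The theorem with $p=1$ and $f=\psi_1$ gives $\hat\gamma/\gamma-1\prec\lambda^{-1}$, which proves the first claim.

Uniform sampling replaces $\ell$ by its average, which is $\ell_0+O(\lambda^{-1}\log\lambda)$ by Lemma 2.1. The proofs of Proposition 3.3 and Lemma 5.1, and hence that of the theorem, are unchanged.

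For the last claim, choose Lipschitz functions $1\le p_n^-\le p\le p_n^+\le\kappa$ converging to $p$ almost everywhere. Then
$$\hat{\mathcal U}_{p_n^+}\preceq\hat{\mathcal U}_p\preceq\hat{\mathcal U}_{p_n^-}.$$
Also $\mathcal U_{p_n^\pm}\to\mathcal U_p$ in norm, by dominated convergence and Rellich's theorem. Apply Theorem 5.2 to $p_n^\pm$ and let $n\to\infty$. ∎

The correction is always necessary, and the Wishart factor does not in general provide it.

**Proposition 5.4.** *For every $\alpha>1$ we have $\gamma\le\alpha/(\alpha+1)$. There is also $\theta_d>0$ such that*
$$\gamma\le1-\frac1\alpha-\frac{\theta_d}{\alpha^2}+\frac{10}{\alpha^3}.$$
*In particular, $\gamma<1-1/\alpha$ for $\alpha>10/\theta_d$.*

*Proof.* Put $B=\Pi(\mu_0e_1)$, $V=T-I$ and $\mathsf m_k=L^{-d}\mathbb E\langle B,V^kB\rangle$. For $F\in\mathcal F_0$,
$$\|e_1-F\|_{\mu_0}^2=\|e_1\|_{\mu_0}^2-2\langle B,F\rangle+\langle F,TF\rangle.$$
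Up to $o(1)$, the normalised expectation of this expression bounds $\gamma_L$ from above. The number $h=w\Pi(z,z)$ does not depend on $z$ and tends to $1/\alpha$.

Since $\Pi e_1=0$, the Poisson moment formula expresses $\mathsf m_k$ as a sum over partitions of $k+2$ points without singletons. This gives
$$\mathsf m_0=h,\qquad \mathsf m_1=h^2,\qquad \mathsf m_2=h^3+h^2+w^2\int_{\mathbb T}\Pi_{11}(x)^3dx,\qquad \mathsf m_3\le h^4+10h^3,$$
where $\Pi_{11}$ is the $(1,1)$ entry of the convolution kernel. For the last bound, each of the ten two-block partitions either has one factor joining the blocks, and vanishes, or has at least two, and is at most $h^3$.

The symbol of $\Pi_{11}$ is non-negative, and positive almost everywhere in the unit ball. By Parseval's identity, the integral term therefore tends to $\theta_d/\alpha^2$ with $\theta_d>0$.

The choice $F=B/(1+h)$ gives the first claim. The choice $F=B-VB$ has value $1-\mathsf m_0+\mathsf m_1-\mathsf m_2+\mathsf m_3$, which gives the second. ∎

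Finally, no scalar correction improves the exponent.

**Proposition 5.5.** *For $p=1$ and $f=\psi_1$, with probability tending to one,*
$$\inf_{t\in\mathbb R}\|t\hat u-u\|_{L^2(\Omega)}\ge\frac{c^{-1/d}}{C\sqrt{\log c}}.$$

*Proof.* Here $u\in\mathcal S_\rho$. Minimising over $t$ gives
$$\hat a_1(t\hat u-u,t\hat u-u)\ge\hat a_1(u,u)-\frac{\langle f,u\rangle^2}{\langle f,\hat u\rangle}.$$
For large $\rho$, the density $q$ is bounded below on compact subsets of $\Omega$ by Lemma 2.1. Chebyshev's inequality then gives $\hat a_1(u,u)\ge(1-o(1))\langle f,u\rangle$ in probability. By Theorem 5.2, the right side above is at least $(1-\gamma-o(1))\langle f,u\rangle$, and $\gamma<1$.

On the other hand, (1.2) gives, with probability tending to one,
$$\hat a_1(v,v)\le C\log\rho\,\|\nabla v\|^2\le C\lambda^2\log\rho\,\|v\|^2\qquad\text{for all }v\in\mathcal S_\rho.$$
Take $v=t\hat u-u$. ∎

## 6. Conclusions

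At any fixed oversampling ratio above one, the sketched Galerkin method solves a homogenised equation with coefficient $\gamma p$. One offline calibration makes it consistent, with the sharp $L^2$ rate $c^{-1/d+o(1)}$, uniformly over the queries. Uniform sampling has the same limit and satisfies the same error bound, so this guarantee does not require the leverage scores to be computed.

The results are asymptotic. A compactness argument in Lemma 3.2 leaves the constants unquantified, and no numerical experiments are reported. We have not treated the critical ratio $\alpha=1$, domains with corners, or the mesh size needed for a given $\rho$.
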